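# BEYOND INDEPENDENT PSEUDO PROMPTS: THE OPTIMAL BATCH SIZE FOR SHUFFLED LLM INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A privatized prompt can be hidden by shuffling it with pseudo prompts that pass through the same privatizer. When these are drawn independently, privacy level $\eta$ requires a batch of order $1/\eta^2$. We ask how small the batch can be when the pseudo prompts may be correlated with one another, and we answer this for every finite privatizer with common support, up to logarithmic factors. The answer is $d(\eta)/\eta$, where $d(\eta)$ is an effective dimension of the privatizer. For a symmetric privatizer with squared singular values $s_j$, this is of order $\sum_j\min\{s_j/\eta^2,1/\eta\}$. The upper bound repeats selected anchor prompts at secret random frequencies. The lower bound is a reconstruction attack that applies to every joint distribution of pseudo prompts. For Laplace noise on a one-dimensional embedding, the batch size falls from $\eta^{-2}$ to $\eta^{-5/4}$. For token replacement, we locate the privacy level at which independent sampling becomes exponentially suboptimal in the prompt length.

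## 1 INTRODUCTION

Users of a black-box language model can protect their prompts by randomizing them locally and submitting them through a shuffler. The framework of Anonymous (2027) strengthens this protection with pseudo prompts. The shuffler samples them independently from a public distribution, applies the users' privatizer, and mixes the results into the batch. Proposition B.2 of that paper bounds the order-2 Rényi divergence by $O(1/n)$ at batch size $n$. Each pseudo prompt costs a model query, so one wants $n$ as small as possible.

Pseudo prompts must be independent of the private data, but they need not be independent of each other. A single party generates all of them and can correlate them freely. This leads to our question: *for a given privatizer, how many pseudo prompts are needed under the best joint distribution?*

Two difficulties arise. First, **the prompt space is too large to pad item by item.** Histogram protocols add a random number of dummies for every possible input, at a cost proportional to the size of the domain. They make no use of the noise already in the privatizer. Second, **correlation defeats the usual lower-bound argument.** With independent pseudo prompts, counts fluctuate on the scale $\sqrt n$, and a linear test detects the genuine report. With correlated ones, counts can fluctuate on the scale $n$.

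We resolve both difficulties through the spectrum of the privatizer. Our contributions are the following.

- **Correlated batch expansion.** We construct a scheme with Rényi divergence at most $\eta^2$ whose size has leading term $O(d(\eta)/\eta)$. This term is never of larger order than the cost of independent sampling or item-by-item padding, and it can be polynomially smaller than both.
- **A lower bound for all schemes.** No joint distribution improves on $d(\eta)/\eta$ by more than logarithmic factors. Both bounds have $(\epsilon,\delta)$-DP versions.
- **The exact high-privacy limit.** For a fixed privatizer, we determine the leading constant as $\eta\to0$. It shows that some logarithmic loss in the lower bound is unavoidable.

## 2 RELATED WORK

### 2.1 Dummy Requests and Amplification by Shuffling

Shuffling $n$ locally randomized reports gives $\epsilon$ of order $n^{-1/2}$ (Erlingsson et al., 2019; Balle et al., 2019; Feldman et al., 2021). Mechanism-aware accountants sharpen this bound (Su et al., 2026; Takagi & Liew, 2026). Cheu & Zhilyaev (2022) pass fake inputs through the users' randomizer. For LLM inference, Liu et al. (2026) and Anonymous (2027) add dummy requests and obtain the square-root rate.

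When each item receives its own random dummy count, roughly $1/\epsilon$ dummies per item are known to suffice (van den Hooff et al., 2015; Ghazi et al., 2020; Murakami et al., 2025). The rate $1/n$ on a fixed small domain is therefore not new. Our contribution is to replace the domain size by an effective dimension and to prove that this quantity is also necessary. We know of no earlier characterization that covers general privatizers and arbitrarily correlated dummy inputs.

### 2.2 Optimal Design and Reconstruction

Our effective dimension is a minimax form of the ridge leverage score (Alaoui & Mahoney, 2015), in the spirit of Kiefer & Wolfowitz (1960). The anchors form a regularized volumetric spanner, which we obtain by the determinant exchange argument of Madan et al. (2019) and Bhaskara et al. (2023). Reconstruction attacks go back to Dinur & Nissim (2003). Ours borrows the convex projection estimate that Nikolov et al. (2013) used to design mechanisms. Farokhi & Sandberg (2019) chose bounded additive noise by minimizing Fisher information and found the squared-cosine solution on a cube. A minimax version of their problem gives our limiting constant.

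## 3 PRELIMINARIES

### 3.1 Differential Privacy

For distributions $P,P'$ on a finite set, write
$$\chi^2(P\|P')=\sum_y\frac{(P(y)-P'(y))^2}{P'(y)},\qquad H_{e^\epsilon}(P\|P')=\sum_y\big(P(y)-e^\epsilon P'(y)\big)_+ .$$

**Definition 3.1 (Privacy).** A mechanism is *$\eta$-private* if $\chi^2(P\|P')\le\eta^2$ for the output distributions of every ordered pair of neighboring inputs. It is *$(\epsilon,\delta)$-DP* if $H_{e^\epsilon}(P\|P')\le\delta$ for every such pair.

Thus $\eta$-privacy is exactly $(2,\log(1+\eta^2))$-Rényi DP (Mironov, 2017).

### 3.2 Prompt Privatization

Let $\mathcal X$ be a set of $k$ prompts, any two of which are neighbors. A privatizer maps $x$ to a report with distribution $P_x$ on a finite set $\mathcal Y$. We assume that the $P_x$ have full support and are not all equal. As in Anonymous (2027), the overlap coefficient is
$$\gamma=\min_{x,x',y}P_x(y)/P_{x'}(y)>0.$$
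Set $\ell=\log(2k)$. For $T$-token prompts with a fixed vocabulary and per-token budget, both $\ell$ and $\log(1/\gamma)$ are $O(T)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 4 CORRELATED BATCH EXPANSION

### 4.1 Threat Model and Privacy Goal

The provider knows the protocol and sees the shuffled batch. It does not see the shuffler's randomness.

**Definition 4.1 (Scheme).** A *scheme of size $n$* is any joint distribution of $n-1$ pseudo prompts in $\mathcal X$, independent of the genuine prompt $x$. All $n$ prompts are privatized with independent randomness and shuffled.

Let $Z$ be the histogram of the pseudo reports. The provider's view is equivalent to $H=Z+e_Y$, where $Y\sim P_x$ and $e_y$ is a unit vector. Denote the law of $H$ by $B_x$. Since $B_x$ is a mixture with weights $P_x(y)$,
$$\gamma B_{x'}\le B_x\le B_{x'}/\gamma. \tag{1}$$
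Let $n^*(\eta)$ be the smallest size of an $\eta$-private scheme. Let $n_{\rm iid}(\eta)$ be the same minimum over i.i.d. schemes.

One genuine user is enough to describe the general case. Adding other users' reports is post-processing, so our guarantees hold for each of $n_r$ genuine users. Conversely, fixing the other users' prompts turns a private batch with $n_p$ pseudo prompts into a scheme of size $n_r+n_p$. The optimal $n_p$ therefore lies between $n^*(\eta)-n_r$ and $n^*(\eta)-1$.

### 4.2 Anchored Pseudo Prompts

Our scheme uses a public distribution $\Pi$, public anchors $u_1,\dots,u_m\in\mathcal X$, and an even integer $p\ge2$. For each batch, the shuffler does the following.

1. Draw secret independent weights $t_1,\dots,t_m\sim\mathrm{Beta}(2p,2p)$.
2. Given $t$, draw the pseudo prompts i.i.d. from
$$\Pi_t=\Big(1-\sum_j\frac{t_j}{2m}\Big)\Pi+\sum_j\frac{t_j}{2m}\,\delta_{u_j}.$$
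3. Privatize them and shuffle them with the genuine reports.

The shared weights create the correlation. When $m=0$, the scheme is independent sampling from $\Pi$.

## 5 THE EFFECTIVE DIMENSION OF A PRIVATIZER

### 5.1 Limitations of Independent Sampling

For a distribution $\Pi$ on $\mathcal X$, let $Q=\sum_x\Pi(x)P_x$. Define $\chi_*=\min_\Pi\max_x\chi^2(P_x\|Q)$. The following baseline is a standard second-moment calculation.

**Proposition 5.1 (Independent Pseudo Prompts).** *For $0<\eta\le1/2$,*
$$\frac{\chi_*}{\eta^2}\le n_{\rm iid}(\eta)\le C\Big(\frac{\chi_*}{\eta^2}+(1+\chi_*)\log\frac1{\gamma\eta}\Big).$$

Hence neither a better accountant nor a better public distribution can remove the cost $\eta^{-2}$.

### 5.2 Definition and Spectral Form

View distributions as column vectors and put
$$v_x=P_x-Q,\qquad D=\mathrm{diag}(Q),\qquad S=\sum_x\Pi(x)v_xv_x^\top .$$

**Definition 5.2 (Effective Dimension).** The leverage of $x$ and the effective dimension at level $\eta$ are
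$$\lambda_\Pi(x)=v_x^\top(S+\eta D)^{-1}v_x,\qquad d(\eta)=\min_\Pi\max_x\lambda_\Pi(x).$$

Let $s_j$ be the nonzero eigenvalues of $D^{-1/2}SD^{-1/2}$. These are the squared nontrivial singular values of the privatizer under $\Pi$. For any $g$ we have $g^\top Sg=\mathrm{Var}_\Pi(\mathbb E_{P_X}g)\le\mathbb E_Qg^2$. Thus $S\preceq D$ and $s_j\le1$. Taking a trace gives
$$\mathbb E_\Pi\lambda_\Pi(X)=\sum_j\frac{s_j}{s_j+\eta}. \tag{2}$$

Call a privatizer *symmetric* if a group acts on $\mathcal X$ and $\mathcal Y$, transitively on $\mathcal X$, and preserves the probabilities $P_x(y)$.

**Proposition 5.3.** *We have $\chi_*/(1+\eta)\le d(\eta)\le\min\{\chi_*/\eta,k\}$ and $d(3\eta)\ge d(\eta)/3$. For a symmetric privatizer, with $s_j$ computed under the uniform distribution,*
$$d(\eta)=\sum_j\frac{s_j}{s_j+\eta},\qquad\chi_*=\sum_js_j .$$

### 5.3 Choice of Anchors

**Lemma 5.4 (Anchors).** *Let $\Pi$ attain $d=d(\eta)$. There are $m\le6d$ prompts $u_1,\dots,u_m$ such that every $x$ has a decomposition*
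$$v_x=\sum_{j=1}^mc_jv_{u_j}+r,\qquad\sum_jc_j^2\le1,\qquad r^\top D^{-1}r\le4\eta d .$$

The secret weights will hide the first term. The sampling noise of the reports will hide the residual $r$.

## 6 THEORETICAL ANALYSIS

The proofs for Sections 5 and 6 are in Appendix A.

### 6.1 Privacy Guarantee

**Theorem 6.1 (Upper Bound).** *Use the scheme of Section 4.2 with $\Pi$ and the anchors from Lemma 5.4.*

*(a) Let $0<\eta\le1/2$, $d=d(\eta)$ and $p=2$. The scheme is $\eta$-private whenever*
$$n\ge C\Big(\frac d\eta+(1+d)\log\frac1{\gamma\eta}\Big).$$

*(b) Let $0<\epsilon,\delta\le1/2$ and $d=d(\epsilon)$. Let $p$ be the least even integer that is at least $\log(1/\delta)$. The scheme is $(\epsilon,\delta)$-DP whenever*
$$n\ge C\Big(d+\frac{\sqrt{1+d}}\gamma\Big)\frac{\log(1/\delta)}\epsilon .$$

### 6.2 Optimality

**Theorem 6.2 (Lower Bound).** *For every privatizer and $0<\eta\le1/2$,*
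$$n^*(\eta)\ge\frac{c}{\ell+\sqrt\ell\,\log(1/\eta)}\cdot\frac{d(\eta)}\eta .$$
*If $0<\epsilon\le1/6$ and $\delta\le\gamma\epsilon^2$, the same bound with $\eta=\epsilon$ holds for the size of every $(\epsilon,\delta)$-DP scheme.*

Theorems 6.1(a) and 6.2 determine $n^*(\eta)$ up to logarithmic factors in $k$, $1/\gamma$ and $1/\eta$. For symmetric privatizers, the leading term is within a factor of two of
$$\sum_j\min\Big\{\frac{s_j}{\eta^2},\frac1\eta\Big\}.$$
Each singular direction can be hidden by sampling noise at cost $s_j/\eta^2$ or by correlation at cost $1/\eta$. The optimal scheme pays the smaller price in every direction at once.

### 6.3 Tightness Analysis

Let $\mathcal K=\mathrm{conv}\{P_x\}$. For a smooth probability density $q$ on the affine hull of $\mathcal K$, write $J_v(q)=\int_{q>0}(\partial_vq)^2/q$. Define
$$\Lambda=\inf_q\max_{x,x'}J_{P_x-P_{x'}}(q),$$
where $q$ has compact support in the relative interior of $\mathcal K$.

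**Theorem 6.3 (Exact Limit).** *For every fixed privatizer, $0<\Lambda<\infty$ and $\eta\,n^*(\eta)\to\sqrt\Lambda$ as $\eta\to0$. If the $P_x$ are the vertices of an affine $T$-dimensional cube, then $\Lambda=4\pi^2T$.*

The constant $\Lambda$ is invariant under invertible affine maps. If the $P_x$ are linearly independent, $\mathcal K$ is a simplex, so $\Lambda$ depends only on $k$. In this limit, the strength of the local perturbation does not affect the leading cost.

Now take $\mathcal X=\{0,1\}^T$. Let the privatizer report a uniformly random position together with a randomized-response copy of its bit. This privatizer is symmetric, $\mathcal K$ is a cube, and $d(\eta)\to T$. Theorem 6.3 gives $n^*(\eta)\sim2\pi\sqrt T/\eta$. A loss of order $\sqrt\ell$ in Theorem 6.2 is therefore necessary.

## 7 EXAMPLES

Both privatizers below add noise on a finite abelian group. They are symmetric, and the $s_j$ are the squared moduli of the nontrivial Fourier coefficients of the noise.

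### 7.1 Laplace Noise on an Embedding

Place $k$ tokens on the cycle $\mathbb Z_k$ and let $P_x(y)\propto\sum_{i\in\mathbb Z}e^{-|y-x+ik|/k}$. Then $\gamma\ge1/e$. With $\rho=e^{-1/k}$, the Fourier coefficient at frequency $1\le|j|\le k/2$ is
$$\frac{(1-\rho)^2}{(1-\rho)^2+4\rho\sin^2(\pi j/k)}\asymp j^{-2}.$$
Hence $s_j\asymp j^{-4}$ and $\chi_*\asymp1$. For $k^{-4}\le\eta\le1/2$ we get $d(\eta)\asymp\eta^{-1/4}$, so
$$c\,\ell^{-3/2}\eta^{-5/4}\le n^*(\eta)\le C\eta^{-5/4}.$$

| Scheme | Batch size, up to logarithms | At $\eta=1/k$ |
|---|---|---|
| Best independent sampling | $\eta^{-2}$ | $k^2$ |
| Item-by-item padding | $k/\eta$ | $k^2$ |
| Anchored (optimal) | $\eta^{-5/4}$ | $k^{5/4}$ |

Theorem 6.1(b) also gives $(\epsilon,\delta)$-DP with $O(\epsilon^{-5/4}\log(1/\delta))$ pseudo prompts, for every $k$.

### 7.2 Token Replacement

Consider $T$ tokens from a vocabulary of size $V$. Each token is kept with probability $\beta\in(0,1)$ and is otherwise resampled uniformly. For $1\le j\le T$, the eigenvalue $\beta^{2j}$ has multiplicity $\binom Tj(V-1)^j$. Define
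$$h(u)=-u\log u-(1-u)\log(1-u)+u\log(V-1),\qquad u_*=\frac{(V-1)\beta^2}{1+(V-1)\beta^2}.$$

**Corollary 7.1.** *Fix $V$, $\beta$ and $a>0$, and let $\eta=\beta^{2aT}$ with $T\to\infty$. Up to factors polynomial in $T$, we have $n_{\rm iid}=(1+(V-1)\beta^2)^T/\eta^2$ and*
$$n^*=\begin{cases}n_{\rm iid},&a\le u_*,\\ e^{Th(\min\{a,\,1-1/V\})}/\eta,&a>u_*.\end{cases}$$
*For $u_*<a<1-1/V$, this is exponentially smaller than both $n_{\rm iid}$ and $k/\eta$.*

*Proof.* Proposition 5.3 gives $\chi_*=(1+(V-1)\beta^2)^T-1$. With Stirling's formula it also gives, up to polynomial factors,
$$d(\eta)=\exp\Big(T\max_{0\le u\le1}\big[h(u)-(u-a)_+\log\beta^{-2}\big]\Big).$$
The strictly concave function $h(u)-u\log\beta^{-2}$ has maximum $\log(1+(V-1)\beta^2)$ at $u_*$. The function $h$ has maximum $\log V$ at $1-1/V>u_*$. The displayed maximum is therefore attained at $u_*$ if $a\le u_*$, and at $\min\{a,1-1/V\}$ otherwise. Apply Proposition 5.1 and Theorems 6.1 and 6.2. Strict concavity gives the last claim. □

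## 8 CONCLUSION

The number of pseudo prompts needed to hide a genuine prompt is governed by an effective dimension of the privatizer. Independent sampling is nearly optimal when most of the spectral mass lies below the privacy level. Otherwise, secret random frequencies can reduce the batch substantially, and no other correlation does better by more than logarithmic factors.

## REFERENCES

A. El Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.

Anonymous. Beyond local perturbation: Privacy amplification for black-box LLM inference. Under review at ICLR, 2027.

B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

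A. Cheu and M. Zhilyaev. Differentially private histograms in the shuffle model from fake users. IEEE S&P, 2022.

I. Dinur and K. Nissim. Revealing information while preserving privacy. PODS, 2003.

Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA, 2019.

F. Farokhi and H. Sandberg. Ensuring privacy with constrained additive noise by minimizing Fisher information. *Automatica*, 2019.

V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones. FOCS, 2021.

B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. ICML, 2020.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

Z. Liu et al. Ask in the crowd: Differentially private LLM inference via dummy-augmented shuffling. arXiv:2611.25669, 2026.

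V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. COLT, 2019.

A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 2003.

I. Mironov. Rényi differential privacy. CSF, 2017.

T. Murakami, Y. Sei, and R. Eriguchi. Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. arXiv:2504.07362, 2025.

A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC, 2013.

P. Su, H. Cheng, and P. Wang. Decomposition-based optimal bounds for privacy amplification via shuffling. IEEE S&P, 2026.

S. Takagi and S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

J. van den Hooff, D. Lazar, M. Zaharia, and N. Zeldovich. Vuvuzela: Scalable private messaging resistant to traffic analysis. SOSP, 2015.

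## A PROOFS

### A.1 Technical Tools

We use two published inequalities.

**Bernstein bounds** (Boucheron et al., 2013, Chapter 2). Suppose each of $G_1,\dots,G_k$ is a sum of independent centered variables bounded by $b$ in absolute value, and has variance at most $\sigma^2$. Then, for $p\ge2$,
$$\|G_1\|_p\le C(\sigma\sqrt p+bp),\qquad\mathbb E\max_i|G_i|\le\sigma\sqrt{2\ell}+b\ell/3. \tag{3}$$

**Lower tail** (Maurer, 2003). Suppose $U$ is the average of $n$ independent nonnegative variables with mean $1$ and second moment at most $M$. Then, for $\theta>0$,
$$\Pr[U\le1-\theta]\le e^{-n\theta^2/(2M)}. \tag{4}$$

Now suppose the pseudo reports are i.i.d. from $Q'$, conditionally on a random $Q'\in\mathcal K$. In the *reference experiment*, we draw $Q'$, then draw $Y_1,\dots,Y_n$ i.i.d. from $Q'$, and let $H$ be their histogram. Let $R$ be the law of $H$, and let $L_x=B_x/R$.

**Lemma A.1.** *In the reference experiment,*
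$$L_x(H)=\mathbb E[U_x\mid H],\qquad U_x=\frac1n\sum_{i=1}^n\frac{P_x(Y_i)}{Q'(Y_i)}.$$
*If $\sum_yP_x(y)^2/Q'(y)\le M$ almost surely for all $x$, then for $0<\theta<1/2$,*
$$\chi^2(B_x\|B_{x'})\le\frac{\mathbb E_R(L_x-L_{x'})^2}{1-2\theta}+\frac{e^{-n\theta^2/(2M)}}{\theta\gamma^2}. \tag{5}$$

*Proof.* For every function $F$ and every $i$, we have $\mathbb E_{B_x}F=\mathbb E[F(H)P_x(Y_i)/Q'(Y_i)]$. Averaging over $i$ proves the identity. Jensen's inequality and (4), applied given $Q'$, yield
$$\theta\Pr[L_{x'}<1-2\theta]\le\mathbb E(1-\theta-L_{x'})_+\le\mathbb E(1-\theta-U_{x'})_+\le e^{-n\theta^2/(2M)}.$$
We have $\chi^2(B_x\|B_{x'})=\mathbb E_R[(L_x-L_{x'})^2/L_{x'}]$. Where $L_{x'}<1-2\theta$, the integrand is at most $\gamma^{-2}$ by (1). Elsewhere its denominator is at least $1-2\theta$. □

### A.2 Proofs for Section 5

*Proof of Proposition 5.1.* For an i.i.d. scheme, $Q'=Q$ is constant, so $L_x=U_x$ and
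$$\chi^2(B_x\|R)=\mathbb E_R(L_x-1)^2=\chi^2(P_x\|Q)/n.$$
Also $R=\sum_{x'}\Pi(x')B_{x'}$. By convexity of $\chi^2$ in its second argument, $\eta$-privacy forces $\chi^2(P_x\|Q)/n\le\eta^2$ for every $x$. This is the lower bound.

For the upper bound, let $\Pi$ attain $\chi_*$. Then $\mathbb E_R(L_x-L_{x'})^2\le4\chi_*/n$. Apply (5) with $\theta=1/4$ and $M=1+\chi_*$. □

*Proof of Proposition 5.3.* The comparisons with $\chi_*$ follow from $\eta D\preceq S+\eta D\preceq(1+\eta)D$. For uniform $\Pi$ we have $S\succeq v_xv_x^\top/k$, so $\lambda_\Pi(x)\le k$. The inequality $S+3\eta D\preceq3(S+\eta D)$ gives $d(3\eta)\ge d(\eta)/3$.

Next, write
$$\lambda_\Pi(x)=\sup_g\big\{2g^\top v_x-\mathrm{Var}_\Pi(g^\top P_X)-\eta\,g^\top Dg\big\}.$$
The variance is concave in $\Pi$ and the other terms are affine, so $\max_x\lambda_\Pi(x)$ is convex in $\Pi$. For a symmetric privatizer, averaging over the group shows that uniform $\Pi$ is optimal. The leverage is then constant in $x$ and equals (2). The same argument without the variance term gives $\chi_*=\mathrm{tr}(D^{-1}S)=\sum_js_j$. □

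*Proof of Lemma 5.4.* If $d\le1/2$, then (2) forces every $s_j\le\eta$. Thus $S+\eta D\preceq2\eta D$ and $v_x^\top D^{-1}v_x\le2\eta d$. Take $m=0$ and $r=v_x$.

Otherwise let $m=\lceil4d\rceil\le6d$. Choose $u_1,\dots,u_m$, with repetitions allowed, to maximize $\det A$, where
$$A=m(\widehat S+\eta D),\qquad\widehat S=\frac1m\sum_jv_{u_j}v_{u_j}^\top .$$
Put $\alpha(x)=v_x^\top A^{-1}v_x$. The map
$$N\mapsto\mathrm{tr}\big(N(N+\eta D)^{-1}\big)=|\mathcal Y|-\eta\,\mathrm{tr}\big(D(N+\eta D)^{-1}\big)$$
is nondecreasing on positive semidefinite matrices. Comparing its values at $\widehat S$ and $\widehat S+S$ gives
$$\sum_j\alpha(u_j)\le\mathrm{tr}\big((\widehat S+S)(\widehat S+S+\eta D)^{-1}\big)\le\mathrm{tr}\big((\widehat S+S)(S+\eta D)^{-1}\big)\le2d.$$
Some $j$ therefore has $\alpha(u_j)\le2d/m\le1/2$. By the matrix determinant lemma, replacing $u_j$ by $x$ multiplies $\det A$ by
$$(1+\alpha(x))(1-\alpha(u_j))+(v_x^\top A^{-1}v_{u_j})^2 .$$
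This factor is at most $1$ by maximality. Hence $\alpha(x)\le2\alpha(u_j)\le4d/m\le1$.

Set $g=A^{-1}v_x$, $c_j=v_{u_j}^\top g$ and $r=m\eta Dg$. The identity $v_x=Ag$ is the required decomposition. Both norm bounds follow from
$$\alpha(x)=g^\top Ag=\sum_jc_j^2+\frac{r^\top D^{-1}r}{m\eta}.\qquad\square$$

### A.3 Proof of Theorem 6.1

In part (b), set $\eta=\epsilon$. Given $t$, the pseudo reports are i.i.d. from
$$Q_t=Q+\sum_j\frac{t_j}{2m}v_{u_j}.$$
Since $\Pi_t\ge\Pi/2$, we have $Q_t\ge Q/2$. We work in the reference experiment with $Q'=Q_t$.

**Likelihood ratio.** Fix $x$ and its decomposition from Lemma 5.4. Then $P_x-Q_t=r+\sum_j(c_j-t_j/(2m))v_{u_j}$, and therefore
$$n(U_x-1)=\sum_i\frac{r(Y_i)}{Q_t(Y_i)}+\sum_j(2mc_j-t_j)\,\partial_{t_j}\log\prod_iQ_t(Y_i).$$
The Beta density vanishes at $0$ and $1$, and its logarithmic derivative is
$$\psi(z)=\frac{(2p-1)(1-2z)}{z(1-z)}.$$
Multiply the previous identity by an arbitrary $F(H)$, take expectations, and integrate by parts in each $t_j$. With Lemma A.1, this gives
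$$n(L_x-1)=\mathbb E\Big[\sum_i\frac{r(Y_i)}{Q_t(Y_i)}+\Xi\ \Big|\ H\Big],\qquad\Xi=\sum_j\big(1+t_j\psi(t_j)-2mc_j\psi(t_j)\big). \tag{6}$$

**Anchor term.** Let $w\le p$ be even and let $t'\sim\mathrm{Beta}(2p-w,2p-w)$. Writing $\mathrm B$ for the Beta function,
$$\mathbb E\psi(t_j)^w=(2p-1)^w\,\frac{\mathrm B(2p-w,2p-w)}{\mathrm B(2p,2p)}\,\mathbb E(1-2t')^w .$$
The ratio of Beta functions is at most $(4p/(2p-w))^{2w}\le16^w$. The last factor is
$$\frac{(w-1)!!}{\prod_{i=0}^{w/2-1}(4p-2w+1+2i)}\le(w-1)!!\,(2p)^{-w/2}.$$
So the even moments of $\psi(t_j)$ up to order $p$ are at most those of a centered Gaussian with standard deviation $16\sqrt{2p}$. The odd moments vanish by symmetry. Expanding the $p$th power and using $\sum_jc_j^2\le1$, we find that both $\|\psi(t_j)\|_p$ and $\|\sum_jc_j\psi(t_j)\|_p$ are at most $16\sqrt{2p}\sqrt p\le23p$. Hence
$$\|\Xi\|_p\le m+23pm+46pm\le420\,pd. \tag{7}$$

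**Residual term.** The entries of $r$ sum to zero, because those of every $v_x$ do. Given $t$, the variables $r(Y_i)/Q_t(Y_i)$ are therefore independent and centered. Each has variance at most $8\eta d$. Since $|v_x|\le Q/\gamma$ entrywise for all $x$, each is bounded by $2(1+\sqrt m)/\gamma$.

**Rényi guarantee.** For $p=2$, equations (6) and (7) give
$$\|L_x-1\|_2\le\sqrt{8\eta d/n}+840\,d/n,$$
which is at most $\eta/4$ once $n\ge Cd/\eta$. Since $\chi^2(P_x\|Q)\le(1+\eta)d$, we may take $M=2(1+2d)$ in (5). With $\theta=1/4$,
$$\chi^2(B_x\|B_{x'})\le\frac{\eta^2}2+\frac4{\gamma^2}\exp\Big(-\frac n{64(1+2d)}\Big)\le\eta^2 .$$
This proves (a).

**DP conversion.** For general $p$, equations (3), (6) and (7) give
$$\|L_x-1\|_p\le C\sqrt{\frac{p\epsilon d}n}+\frac{Cp}n\Big(d+\frac{\sqrt{1+d}}\gamma\Big).$$
Let $\theta=\tanh(\epsilon/2)$. Under the hypothesis of (b), the right side is at most $\theta/e$. Since $e^\epsilon(1-\theta)=1+\theta$,
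$$L_x-e^\epsilon L_{x'}=(L_x-1-\theta)+e^\epsilon(1-\theta-L_{x'}).$$
The inequality $(|z|-\theta)_+\le\theta|z/\theta|^p$ now yields
$$H_{e^\epsilon}(B_x\|B_{x'})\le(1+e^\epsilon)\theta e^{-p}=(e^\epsilon-1)e^{-p}\le\delta.\qquad\square$$

### A.4 Proof of Theorem 6.2

The attack uses one feature that all schemes share. Given the pseudo prompts, the mean of $Z$ lies in a known polytope with at most $k$ vertices. If we add many simulated reports, their fluctuation can be recovered by projecting onto this polytope. It follows that a single added report is partly predictable from the batch.

**Lemma A.2 (Reconstruction).** *Consider a scheme of size $n$ and a distribution $Q$ with $\mathbb EZ\le2nQ$. Let $Y\sim Q$ be independent of $Z$, and let $H=Z+e_Y$. Let $\varphi$ map $\mathcal Y$ to a Euclidean space, with $\mathbb E_Q\varphi=0$ and $\omega=\mathbb E_Q\|\varphi\|^2>0$. Put*
$$\mu_x=\mathbb E_{P_x}\varphi,\qquad\sigma^2=\max_x\mathbb E_Q\langle\varphi,\mu_x\rangle^2,\qquad b=\max_{x,y}|\langle\varphi(y),\mu_x\rangle| .$$
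*Then*
$$\mathbb E\big\|\mathbb E[\varphi(Y)\mid H]\big\|^2\ge\frac\omega{4\tau},\qquad\tau=\Big\lceil16n+\frac{512\,n^2\sigma^2\ell}{\omega^2}+\frac{6nb\ell}\omega\Big\rceil .$$

*Proof.* Draw $Y_1,\dots,Y_\tau$ i.i.d. from $Q$, independently of the scheme. Let
$$G=\sum_i\varphi(Y_i),\qquad O=G+\sum_yZ(y)\varphi(y)=G+W+\xi,$$
where $W$ is the sum of $\mu_{\tilde x}$ over the pseudo prompts $\tilde x$. Then $W$ lies in $\Gamma=(n-1)\,\mathrm{conv}\{\mu_x\}$. Given the pseudo prompts, $\xi$ is a sum of independent centered vectors. Hence
$$\mathbb E\|\xi\|^2\le\sum_y\mathbb EZ(y)\,\|\varphi(y)\|^2\le2n\omega.$$

Estimate $G$ by $\widehat G=O-\mathrm{proj}_\Gamma(O)$, and let $W'=\mathrm{proj}_\Gamma(W+G)$. The map $\mathrm{id}-\mathrm{proj}_\Gamma$ is 1-Lipschitz, so
$$\|\widehat G-G\|\le\|\xi\|+\|W-W'\|.$$
The projection inequality $\langle W+G-W',W-W'\rangle\le0$ gives
$$\|W-W'\|^2\le\langle G,W'-W\rangle\le2n\max_x|\langle G,\mu_x\rangle| .$$
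By (3) and the choice of $\tau$,
$$\mathbb E\|\widehat G-G\|^2\le4n\omega+4n\sigma\sqrt{2\tau\ell}+\tfrac43nb\ell\le\tfrac34\tau\omega .$$
The conditional mean has no larger squared error, and $\mathbb E\|G\|^2=\tau\omega$. Therefore $\mathbb E\|\mathbb E[G\mid O]\|^2\ge\tau\omega/4$.

By symmetry, $\mathbb E[G\mid O]=\tau\,\mathbb E[\varphi(Y_1)\mid O]$. The observation $O$ is a function of $Z+e_{Y_1}$ and $(Y_2,\dots,Y_\tau)$, and the latter tuple is independent of $(Z,Y_1)$. Jensen's inequality gives
$$\tau\omega/4\le\tau^2\,\mathbb E\big\|\mathbb E[\varphi(Y_1)\mid Z+e_{Y_1}]\big\|^2.\qquad\square$$

We now fix an $\eta$-private scheme of size $n$ and prove the theorem.

**Choice of prior.** Let $\Pi_0$ be the average marginal of the pseudo prompts, chosen arbitrarily if $n=1$. Map each distribution $\Pi_1$ to the set of distributions supported on the maximizers of $\lambda_{(\Pi_0+\Pi_1)/2}$. Leverage is continuous in the prior, so this correspondence has a closed graph. Its values are nonempty and convex. Kakutani's theorem gives a fixed point $\Pi_1$.

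Set $\Pi=(\Pi_0+\Pi_1)/2$. Define $Q,D,S,s_j$ from $\Pi$, and let $\Delta=\sum_js_j/(s_j+\eta)$. Then $\mathbb EZ\le2nQ$, and by (2),
$$d(\eta)\le\max_x\lambda_\Pi(x)=\mathbb E_{\Pi_1}\lambda_\Pi\le2\Delta. \tag{8}$$

**Spectral coordinates.** Draw $X\sim\Pi$ and $Y\sim P_X$, and put $H=Z+e_Y$. Choose $g_j$ orthonormal in $L^2(Q)$ with $Sg_j=s_jDg_j$. Since $\mathbf 1^\top S=0$, each $g_j$ has mean zero under $Q$. Let $a_j(x)=g_j^\top v_x=\mathbb E_{P_x}g_j$. The functions $a_j/\sqrt{s_j}$ are centered and orthonormal in $L^2(\Pi)$. The eigenvalue equation and (8) give
$$\mathbb E[a_j(X)\mid Y=y]=s_jg_j(y),\qquad\sum_j\frac{a_j(x)^2}{s_j+\eta}\le\lambda_\Pi(x)\le2\Delta. \tag{9}$$

Let $\bar B=\sum_x\Pi(x)B_x$. For fixed $H$, the function $x\mapsto B_x(H)/\bar B(H)-1$ has coefficient
$$\mathbb E[a_j(X)\mid H]/\sqrt{s_j}=\sqrt{s_j}\,\mathbb E[g_j(Y)\mid H]$$
on $a_j/\sqrt{s_j}$. The equality uses (9) and the Markov chain $X\to Y\to H$. Bessel's inequality and convexity of $\chi^2$ give
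$$\sum_js_j\,\mathbb E\big(\mathbb E[g_j(Y)\mid H]\big)^2\le\mathbb E_\Pi\,\chi^2(B_X\|\bar B)\le\eta^2. \tag{10}$$

**One spectral band.** Let $I_0=\{j:s_j\le\eta\}$, and let $I_i=\{j:2^{i-1}\eta<s_j\le2^i\eta\}$ for $i\ge1$. Since $s_j\le1$, there are $K\le C\log(1/\eta)$ nonempty bands. Define
$$\pi_i=\frac1\Delta\sum_{j\in I_i}\frac{s_j}{s_j+\eta},\qquad\text{so that }\sum_i\pi_i=1.$$

Fix a nonempty band and write $\bar s=2^i\eta$. On this band, $\bar s/2\le s_j+\eta\le2\bar s$. By (9), $\sum_{j\in I_i}a_j(x)^2\le4\bar s\Delta$ for every $x$. Take $\varphi=(\sqrt{s_j}\,g_j)_{j\in I_i}$ in Lemma A.2. By (9) again,
$$\langle\varphi(y),\mu_x\rangle=\sum_{j\in I_i}s_jg_j(y)a_j(x)=\mathbb E\Big[\sum_{j\in I_i}a_j(X)a_j(x)\ \Big|\ Y=y\Big].$$
Orthonormality in the middle expression bounds $\sigma^2$. Cauchy–Schwarz in the last expression bounds $b$. We obtain
$$\omega=\sum_{j\in I_i}s_j\ge\tfrac12\bar s\pi_i\Delta,\qquad\sigma^2\le4\bar s^3\Delta,\qquad b\le4\bar s\Delta .$$
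Consequently $\tau\le C\ell\big(n/\pi_i+n^2\bar s/(\pi_i^2\Delta)\big)$. Put $z=\Delta/(\eta n)$. By Lemma A.2, the band contributes at least
$$\frac c\ell\min\Big\{\frac{\bar s\pi_i^2\Delta}n,\frac{\pi_i^3\Delta^2}{n^2}\Big\}=\frac{c\eta^2}\ell\min\{2^i\pi_i^2z,\ \pi_i^3z^2\}$$
to the left side of (10).

**Summing the bands.** We have shown that $\sum_i\min\{2^i\pi_i^2z,\pi_i^3z^2\}\le C\ell$. A band whose first term attains the minimum has $\pi_i\le2^{-i/2}\sqrt{C\ell/z}$. The remaining bands satisfy $\sum\pi_i^3\le C\ell/z^2$. Summing the geometric series for the first group and using Hölder's inequality for the second gives
$$1=\sum_i\pi_i\le C\sqrt{\ell/z}+C(K^2\ell/z^2)^{1/3}.$$
Hence $z\le C(\ell+K\sqrt\ell)$. By (8), $d(\eta)\le2z\eta n$, which proves the first claim.

**Approximate DP.** For an $(\epsilon,\delta)$-DP scheme, let $\rho=B_x/B_{x'}$. Then
$$|\rho-1|\le(e^\epsilon-1)+(\rho-e^\epsilon)_++(e^{-\epsilon}-\rho)_+ .$$
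The last two terms have disjoint supports. Each is at most $1/\gamma$ by (1) and has mean at most $\delta$ under $B_{x'}$. Thus
$$\chi^2(B_x\|B_{x'})\le2(e^\epsilon-1)^2+4\delta/\gamma\le9\epsilon^2.$$
Apply the first claim at level $3\epsilon$ and use $d(3\epsilon)\ge d(\epsilon)/3$. □

### A.5 Proof of Theorem 6.3

Write $v=P_x-P_{x'}$. A normalized square of a smooth bump function shows that $\Lambda<\infty$. For $F(z)=v^\top z$, integration by parts gives $\|v\|^2=|\int F\,\partial_vq|\le\sqrt{J_v(q)}\max_{\mathcal K}|F|$. Taking $v\ne0$ shows that $\Lambda>0$.

**Upper bound.** Fix an admissible $q$ with all $J_v(q)$ finite. Draw $Q'\sim q$ and express it as a mixture of the $P_x$, using a fixed triangulation of $\mathcal K$. Sample the pseudo prompts i.i.d. with these mixture weights. In the reference experiment,
$$n(U_x-U_{x'})=\partial_v\log\prod_iQ'(Y_i).$$
Integration by parts gives $n(L_x-L_{x'})=-\mathbb E[(\partial_vq/q)(Q')\mid H]$. Hence $\mathbb E_R(L_x-L_{x'})^2\le J_v(q)/n^2$. Apply (5) with $M=1/\gamma$, and let $n\to\infty$ and then $\theta\to0$. This yields $\limsup n^2\chi^2(B_x\|B_{x'})\le J_v(q)$. Optimizing over $q$ gives $\limsup\eta\,n^*(\eta)\le\sqrt\Lambda$.

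**Lower bound.** Fix $a>\liminf\eta\,n^*(\eta)$. Adding a fixed pseudo prompt is post-processing. So along a sequence $\eta\to0$ there are $\eta$-private schemes of size $n=\lceil a/\eta\rceil$. Pass to a subsequence along which $Z/n$ converges in law to some $\nu$. Conditioning on the pseudo prompts shows that $\mathbb E\,\mathrm{dist}(Z/n,\mathcal K)^2=O(1/n)$. Thus $\nu$ is supported on $\mathcal K$.

For smooth $F$, Taylor expansion gives
$$\mathbb E_{B_x}F(H/n)-\mathbb E_{B_{x'}}F(H/n)=n^{-1}\mathbb E\,\partial_vF(Z/n)+O(n^{-2}).$$
By Cauchy–Schwarz, the left side is at most $\eta(\mathbb E_{B_{x'}}F(H/n)^2)^{1/2}$ in absolute value. In the limit,
$$\Big|\int\partial_vF\,d\nu\Big|\le a\|F\|_{L^2(\nu)}. \tag{11}$$

Convolve $\nu$ with a narrow smooth bump within the affine hull of $\mathcal K$, and call the resulting density $q$. Applying (11) to translates of $F$ and averaging shows that $q$ also satisfies (11). Take $F=\zeta\,\partial_vq/q$, where $0\le\zeta\le1$ is smooth and compactly supported in $\{q>0\}$. Integration by parts gives $\int\zeta(\partial_vq)^2/q\le a^2$. Letting $\zeta$ increase to $1$ yields $J_v(q)\le a^2$.

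Given $\theta>0$, contract $q$ by the factor $1+\theta$ about a relative interior point of $\mathcal K$. If the bump is narrow enough, the result is admissible. The contraction multiplies each $J_v$ by $(1+\theta)^2$. Hence $\Lambda\le(1+\theta)^2a^2$, and the limit follows.

**The cube.** By affine invariance, take $\mathcal K=[0,1]^T$. Averaging over $v\in\{\pm1\}^T$ and applying Wirtinger's inequality in each coordinate gives
$$\max_vJ_v(q)\ge4\int|\nabla\sqrt q|^2\ge4\pi^2T.$$
Conversely, let $q(z)=\prod_if(z_i)^2$, where $f\in C_c^\infty(0,1)$ has unit $L^2$ norm and tends to $\sqrt2\sin(\pi z)$ in $H^1_0$. Then $J_v(q)\to4\pi^2\|v\|^2\le4\pi^2T$ for every difference $v$ of vertices. □

## B DISCUSSION

### B.1 When Correlation Helps

Proposition 5.3 gives $d(\eta)/\eta\ge\chi_*/(2\eta)$. The saving over independent sampling is therefore at most $1/\eta$, up to logarithmic factors. Our results concern small per-batch budgets and promise no gain at the value $\epsilon=5$ used in the main experiments of Anonymous (2027).

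Small budgets arise in long conversations. Splitting a fixed Rényi budget evenly over $N$ rounds requires $\eta\asymp N^{-1/2}$. For a fixed privatizer, independent sampling then needs batches of order $N$. Correlated sampling, with fresh weights in each round, needs batches of order $\sqrt N$.

### B.2 Disclosure and Computation

If the weights are disclosed, the pseudo prompts are i.i.d. from a known distribution, and Corollary 6.2 of Anonymous (2027) still applies.

Once $\Pi$ and the anchors are fixed, the only additional online work is drawing the weights and sampling from the mixture. Finding $\Pi$ and the anchors is an optimization over the whole prompt space. We do not give an algorithm for it that runs in time polynomial in $T$. The exact logarithmic factors in Theorem 6.2 also remain open.
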